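\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,enumitem,xspace,tikz}
\usepackage[square]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\map}{\ensuremath{\mathsf{MP}}\xspace}

\title{Fairness and Consistency of the Maximum Payment Rule:\\ A Short Proof via Square Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum payment rule (\map) divides a budget according to approval ballots: it repeatedly funds the candidate with the most supporters who have not yet spent their share, breaking ties by a fixed order. Aziz, Lederer, Lu, Suzuki, and Vollen proved that \map is monotonic, satisfies ranked population consistency, and has worst-case approximation ratios of exactly $2$ for average fair share and $\Theta(\log n)$ for the core, where $n$ is the number of voters and the number of candidates is unrestricted. We give a short, self-contained proof of this theorem. The guarantees come from one elementary inequality together with standard arguments for greedy algorithms. Both lower bounds are read off from a single family of profiles, whose voters are the rows of squares laid out on a board.
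\end{abstract}

\textbf{JEL Classification code:} D7

\section{Introduction}

Consider a library that lets its members decide how to split its acquisition fund among subject areas. Each member ticks the subjects she cares about and is put in charge of an equal part of the fund. The most popular subject collects the money of everyone who ticked it. These members then leave, and the count is repeated among those who remain. This procedure is the \emph{maximum payment rule} (\map).

The main theorem of \citet[Theorem~4.2]{ALL+24} says that this rule is well behaved. An additional approval never hurts a candidate (\emph{monotonicity}). If the outcomes of two electorates rank the candidates alike from the top down to some candidate, its share in the merged electorate lies between its two former shares (\emph{ranked population consistency}). Finally, with $n$ voters, \map approximates \emph{average fair share} (AFS) within a factor of $2$ and the \emph{core} within a factor of $O(\log n)$. When the number of candidates is unrestricted, the first factor is tight and the second is tight up to a constant.

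\paragraph{Contributions}
We prove the whole theorem without invoking any earlier result. Most of the original proof concerns fairness, and this is where we save the most (see Table~\ref{tab:comparison}).

Our main contribution is one family of profiles that replaces both of the original lower bound constructions. For each $j=2,\dots,k$, we pack a $k\times k$ board with squares of side $j$. Cells and squares are candidates, and each row of each square is a voter. \map funds only the squares, so a row of length $j$ gets utility $j/n$. Funding the cells uniformly would give it $j/k^2$. Everyone thus gains the same factor $n/k^2\approx\ln k$, which is the lower bound for the core. The rows through a corner of the board give the lower bound for AFS.

For the upper bounds, we use the standard fact that, among the supporters of a candidate, the $j$-th last to pay has utility at least $j/n$. Adding these bounds gives $2$-AFS. Adding their reciprocals gives a core ratio of at most $H_n=1+\frac12+\dots+\frac1n$, about half of the original bound. Our proofs of monotonicity and population consistency are condensed versions of the original ones.

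\begin{table}[t]
\centering\small
\begin{tabular}{@{}lp{6.1cm}p{5.1cm}@{}}
\toprule
& \citet{ALL+24} & This paper\\
\midrule
AFS, upper bound & double sum over a partition of the group & sum inequality~\eqref{eq:rank}\\
Core, upper bound & separate proposition on AFS and core, and a cited result on proportional fairness & sum the reciprocals in~\eqref{eq:rank}\\
AFS, lower bound & a first family of profiles & the board: take a corner cell\\
Core, lower bound & a second family, with nested dyadic partitions and prescribed tie-breaking & the same board: fund all cells\\
\bottomrule
\end{tabular}
\caption{The four fairness statements in the two proofs.}
\label{tab:comparison}
\end{table}

\paragraph{Related Work}
The model goes back to \citet{BMS05}, and the fairness axioms are taken from \citet{ABM20}. The rule was proposed by \citet{SG19} and is also called majoritarian portioning. More recently, \citet{GY26} identified it as the limit of the method of equal shares, and \citet{ALV26} included it in a study of approximate strategyproofness. We know of no proof of the complete theorem other than that of \citet{ALL+24}.

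The ideas behind our upper bounds are not new. \map is the greedy set cover algorithm with voters as elements, and inequality~\eqref{eq:rank} is the key step in its classical analysis \citep{Joh74,Lov75,Chv79}. \citet{BGP+24} apply the same observation to the first member of a group to pay, in order to show that suitable roundings of \map satisfy extended justified representation. \citet{SEL+17} turn guarantees of this kind into bounds on average utility. Bounding the core ratio by a sum of reciprocal utilities is the usual proportional fairness argument \citep{FGM16,EKPS24}.

Our construction also has two ancestors. The core lower bound of \citet{ALL+24} already uses layers of disjoint groups that lure \map away from a set of candidates which all voters would rather fund uniformly. Moreover, the textbook bad example for greedy vertex cover, usually attributed to \citet{Joh74}, packs $k$ points with groups of size $j$ for each $j=2,\dots,k$. Our board is a two-dimensional version of that example. The second dimension lets a voter in a group of size $j$ approve $j$ cells rather than one, and this is what makes all voters gain by the same factor.

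\section{Model and Axioms}

There is a set $N$ of $n$ voters and a finite set $C$ of candidates. A \emph{profile} $\mathcal A$ lists a non-empty ballot $A_i\subseteq C$ for each $i\in N$, and $N_x=\{i\in N\colon x\in A_i\}$ is the set of \emph{supporters} of $x$. The union of two profiles with the same candidates and disjoint sets of voters is written $\mathcal A+\mathcal A'$. A \emph{distribution} $p$ gives each candidate $x$ a share $p(x)\ge0$, with the shares summing to $1$. Its utility to voter $i$ is $u_i(p)=\sum_{x\in A_i}p(x)$. A \emph{distribution rule} $f$ selects a distribution $f(\mathcal A)$ for each profile, and $f(\mathcal A,x)$ is the resulting share of $x$. We now recall the axioms used by \citet{ALL+24}.

\subsection{Monotonicity}

\begin{definition}[Monotonicity]
A rule $f$ is \emph{monotonic} if $f(\mathcal A',x)\ge f(\mathcal A,x)$ whenever $\mathcal A'$ results from $\mathcal A$ by adding $x$ to one ballot.
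\end{definition}

\subsection{Population Consistency}

Two distributions $p$ and $p'$ \emph{agree down to} a candidate $z$ if $\{x\colon p(x)\ge p(z)\}$ and $\{x\colon p'(x)\ge p'(z)\}$ are the same set $T$, and $p(x)\ge p(y)\Leftrightarrow p'(x)\ge p'(y)$ for all $x,y\in T$.

\begin{definition}[Ranked population consistency]
A rule $f$ satisfies \emph{ranked population consistency} if $f(\mathcal A+\mathcal A',z)$ lies weakly between $f(\mathcal A,z)$ and $f(\mathcal A',z)$ whenever $\mathcal A$ and $\mathcal A'$ have disjoint sets of voters and $f(\mathcal A)$ and $f(\mathcal A')$ agree down to $z$.
\end{definition}

\subsection{Fairness}

Both fairness axioms entitle a group $S$ to the fraction $|S|/n$ of the budget, up to a factor $\alpha\ge1$. A rule satisfies either axiom if its outcome does so on every profile.

\begin{definition}[$\alpha$-AFS]
A distribution $p$ satisfies \emph{$\alpha$-AFS} if $\frac{\alpha}{|S|}\sum_{i\in S}u_i(p)\ge\frac{|S|}{n}$ for every candidate $x$ and every non-empty $S\subseteq N_x$.
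\end{definition}

\begin{definition}[$\alpha$-core]
A group $S\subseteq N$ \emph{$\alpha$-blocks} $p$ with a distribution $q$ if $\frac{|S|}{n}u_i(q)\ge\alpha\,u_i(p)$ for all $i\in S$, with at least one strict inequality. If there are no such $S$ and $q$, then $p$ satisfies \emph{$\alpha$-core}.
\end{definition}

\section{Maximum Payment Rule}

Fix a priority order on $C$ for breaking ties. \map selects the candidates one at a time, in $|C|$ rounds. At the start of a round, a voter is \emph{active} if no candidate on her ballot has been selected yet, and the \emph{score} $s(y)$ of a candidate $y$ is the number of its active supporters. Among the remaining candidates of maximum score, \map selects the candidate $x$ of highest priority. Each active supporter of $x$ \emph{pays} $1/n$ to it, so $p(x)=s(x)/n$. Every voter pays exactly once, so $p$ is a distribution.

\begin{example}
Take three ballots $\{a\}$, two ballots $\{a,b\}$, two ballots $\{b,c\}$, and one ballot $\{c\}$. The scores of $a,b,c$ start at $5,4,3$, so $p(a)=\frac58$. The score of $b$ then drops to $2$, which leads to $p(c)=\frac38$ and $p(b)=0$.
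\end{example}

Here is the theorem of \citet{ALL+24}, with explicit bounds for the core.

\begin{theorem}\label{thm:main}
For every fixed priority order, the following statements hold.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \map is monotonic.
\item \map satisfies ranked population consistency.
\item \map satisfies $2$-AFS and $H_n$-core, where $H_n\le1+\ln n$. If the number of candidates is unrestricted, it fails $\alpha$-AFS for every $\alpha<2$, and for infinitely many $n$ it fails $\alpha$-core for every $\alpha<\frac13\ln n-3$. Its worst-case ratios are thus $2$ and $\Theta(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scores never increase from one round to the next. Hence, in the round in which $x$ is selected, every candidate $y$ that was not selected earlier satisfies
\begin{equation}\label{eq:chain}
n\,p(x)=s(x)\ \ge\ s(y)\ \ge\ n\,p(y).
\end{equation}
Below, $n,s,p$ refer to a profile $\mathcal A$, and $n',s',p'$ to a profile $\mathcal A'$.

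\medskip\noindent\textbf{Monotonicity:}
Let $\mathcal A'$ result from $\mathcal A$ by adding $x$ to one ballot, and run \map on both profiles. Suppose the runs have made the same selections so far, none of them $x$. Then the same voters are active, so $s'(x)\ge s(x)$ and all other scores coincide. If the run on $\mathcal A'$ now selects some $y\ne x$, the run on $\mathcal A$ therefore selects $y$ too. So the runs coincide before the round in which $x$ is selected for $\mathcal A'$. In that round, $n\,p'(x)=s'(x)\ge s(x)\ge n\,p(x)$ by~\eqref{eq:chain}.

\medskip\noindent\textbf{Ranked population consistency:}
If $x$ is selected before $y$, then $p(x)\ge p(y)$ by~\eqref{eq:chain}. Equality forces $s(x)=s(y)$, in which case $x$ has priority over $y$. Thus, \map selects candidates in order of decreasing share, and by priority among equal shares.

Now let $\mathcal A$ and $\mathcal A'$ have disjoint sets of voters, and let $p$ and $p'$ agree down to $z$. By the previous paragraph, the two runs make the same selections up to and including $z$. By induction, so does the run on $\mathcal A+\mathcal A'$. Indeed, after the same selections its scores are $s+s'$. Since $s$ and $s'$ have a common maximizer among the remaining candidates, the maximizers of $s+s'$ are exactly the common ones, and the candidate selected in both runs has the highest priority among them. The share of $z$ for $\mathcal A+\mathcal A'$ is therefore $\frac{n\,p(z)+n'p'(z)}{n+n'}$, which lies between $p(z)$ and $p'(z)$.

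\medskip\noindent\textbf{Fairness:}
We prove the two upper bounds together, and then the two lower bounds together.

\medskip\noindent\textbf{Claim 1: \map satisfies $2$-AFS and $H_n$-core.}

Let $y$ be a candidate and $S\subseteq N_y$ a non-empty group. List its members as $i_1,\dots,i_{|S|}$ in reverse order of payment, in any order within a round. At the start of the round in which $i_j$ pays, say to $x$, the supporters $i_1,\dots,i_j$ of $y$ are all active. So $y$ was not selected earlier, and~\eqref{eq:chain} gives
\begin{equation}\label{eq:rank}
u_{i_j}(p)\ \ge\ p(x)\ \ge\ \frac{s(y)}{n}\ \ge\ \frac jn.
\end{equation}
The average utility in $S$ is thus at least $\frac{|S|+1}{2n}$, which proves $2$-AFS. Applying~\eqref{eq:rank} to $S=N_y$ for each $y$ shows that all utilities are positive and that, for every distribution $q$,
\[
\sum_{i\in N}\frac{u_i(q)}{u_i(p)}=\sum_{y\in C}q(y)\sum_{i\in N_y}\frac1{u_i(p)}\le nH_n.
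\]
If a group $S$ were to $H_n$-block $p$ with $q$, each of its members would contribute at least $nH_n/|S|$ to the left-hand side, and one would contribute more. This is impossible, so $p$ satisfies $H_n$-core.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.55]
\foreach \side/\lastsq/\off in {2/1/0,3/0/6,4/0/12}{
 \begin{scope}[xshift=\off cm,yscale=-1]
  \fill[black!25] (0,0) rectangle (1,1);
  \draw[black!30] (0,0) grid (4,4);
  \foreach \px in {0,...,\lastsq}{
   \foreach \py in {0,...,\lastsq}{
    \draw[very thick] (\px*\side,\py*\side) rectangle ++(\side,\side);
    \foreach \rw in {1,...,\side}{
     \draw[rounded corners=2pt] (\px*\side+0.2,\py*\side+\rw-0.75) rectangle ++(\side-0.4,0.5);
    }}}
  \node at (2,4.7) {layer \side};
 \end{scope}}
\end{tikzpicture}
\caption{The three layers on the same board for $k=4$. Each rounded bar is one of the $15$ voters. \map gives $\frac{j}{15}$ to each square of side $j$. The shaded corner cell has one supporter in every layer.}
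\label{fig:board}
\end{figure}

\medskip\noindent\textbf{Claim 2: The ratio for AFS is tight, and the ratio for core is tight up to a constant factor.}

Take a board of $k\times k$ cells, where $k\ge2$. For each $j=2,\dots,k$, form \emph{layer} $j$ by laying out $\lfloor k/j\rfloor^2$ disjoint $j\times j$ squares in a grid that starts at the top left corner (see Figure~\ref{fig:board}). The candidates are the cells and the squares of all layers. Each square has one voter for each of its rows. She approves this square and the $j$ cells of her row, and nothing else. Thus, a square of side $j$ has $j$ supporters, and a cell has at most one supporter per layer.

\map selects all squares before any cell. To see this, suppose only squares have been selected so far, and the largest remaining square has side $j$. The active voters are those of the remaining squares. Hence this square has score $j$, while a cell has active supporters only in layers $2,\dots,j$ and so has score at most $j-1$. The next selection is therefore a square again. It follows that every voter pays to her own square, and a voter in layer $j$ has utility $j/n$.

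\emph{AFS.} The top left cell has $k-1$ supporters, with utilities $\frac2n,\dots,\frac kn$. For this group, $\alpha$-AFS demands $\alpha\cdot\frac{k+2}{2n}\ge\frac{k-1}{n}$. For any $\alpha<2$, this fails once $k$ is large.

\emph{Core.} Let $q$ be the uniform distribution on the cells. A voter $i$ in layer $j$ has $u_i(q)=\frac{j}{k^2}=\frac{n}{k^2}\,u_i(p)$, so the group $N$ $\alpha$-blocks $p$ for every $\alpha<n/k^2$. Layer $j$ has $j\lfloor k/j\rfloor^2$ voters, which is at most $k^2$ and at least $j(k/j-1)^2\ge k^2/j-2k$. Summing over the layers yields $n\le k^3$ and
\[
\frac n{k^2}\ \ge\ H_k-3\ \ge\ \ln k-3\ \ge\ \tfrac13\ln n-3.
\]
As $n\ge k$, this covers infinitely many values of $n$.
\end{proof}

\begin{remark}
The core lower bound extends to every $n\ge8$. Take the board profile for $k=\lfloor n^{1/3}\rfloor$, call its set of voters $S$, and add $n-|S|$ voters who approve only a new candidate. A voter $i$ in layer $j$ still has utility $j/n$, so $\frac{|S|}{n}u_i(q)=\frac{|S|}{k^2}u_i(p)$. Moreover, $\frac{|S|}{k^2}\ge H_k-3\ge\ln(k+1)-3>\frac13\ln n-3$.
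\end{remark}

\begin{remark}
The original theorem leaves the constants in $\Theta(\log n)$ unspecified, and the two proofs yield different ones. Our upper bound $H_n$ improves on the original $2(1+\ln n)$. For the lower bound, the board gives a factor of $(\frac12-o(1))\ln n$, whereas the dyadic profiles of \citet{ALL+24} give the somewhat larger $(\frac12-o(1))\log_2n$.
\end{remark}

\section{Conclusion}

The guarantees in Theorem~\ref{thm:main} rest on three facts: \map selects a candidate of maximum score, scores never increase, and scores add up across electorates. The two fairness ratios have a common source, namely that the utilities of a candidate's supporters can be about as small as $\frac1n,\frac2n,\frac3n,\dots$ but no smaller. The sum of this sequence accounts for the factor $2$, and the sum of its reciprocals for the logarithm. This is why one inequality proves both upper bounds and one family of profiles proves both lower bounds.

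\end{document}
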